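# Faster Rates for Stochastic Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to make the residual of a stochastic monotone variational inequality small, when the operators are bounded but may be discontinuous and set-valued. The best known rate for $n$ samples in dimension $d$ is $O(\sqrt{d/n})$, due to Areces, Duchi and Sommers (2026b), who leave open whether it is sharp. We show that it is not. Solving one randomly tilted problem on a random half of the data gives expected residual
$$O\Big(\Big(\frac dn\Big)^{2/3}\log^{1/3}\Big(2+\frac nd\Big)+\frac{d^{3/8}}{\sqrt n}\Big),$$
which is $o(\sqrt{d/n})$ whenever both $d$ and $n/d$ grow. The bound follows from a stability theorem that holds for every dataset: the output reveals little about which samples were used. The main difficulty is the skew-symmetric part of the Jacobians, which we control through an optimal transport map that appears only in the analysis.

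## 1 Introduction

Monotone variational inequalities give a common language for convex minimization, convex-concave games and constrained learning. In the stochastic version, the operator is an expectation and the learner has $n$ independent samples. Progress is usually measured by a gap function, for which stochastic approximation attains the dimension-free rate $O(1/\sqrt n)$ (Juditsky et al., 2011).

A stronger goal is a small *residual*, meaning that the population operator, together with the normal cone of the constraints, contains a short vector at the output. Such a point exactly solves the population problem after a small linear perturbation. Without smoothness, this does not follow from being close to a solution. For the subdifferential of $|x|$, every $x\ne0$ has residual one.

Areces et al. (2026a) studied this goal for stochastic convex optimization. Areces et al. (2026b) then proved that adding a random linear tilt to the regularized empirical problem gives residual $O(\sqrt{d/n})$ for all bounded maximal monotone operators. Equivalently, $O(d/\epsilon^2)$ samples suffice for residual $\epsilon$. They also proved a lower bound of order $\min\{1,\sqrt{\log(d/n)/n}\}$ for $d\ge e^2n$, and they state that the sharpness of their upper bound is unknown. Since $d/\epsilon^2$ is the familiar price of fitting $d$ parameters, it is a natural candidate for the truth.

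**Are $d/\epsilon^2$ samples necessary to reach residual $\epsilon$ for general monotone operators?**

We answer this in the negative, with no smoothness or symmetry assumption.

- We show that
$$O\Big(\frac{d\sqrt{\log(1/\epsilon)}}{\epsilon^{3/2}}+\frac{d^{3/4}}{\epsilon^2}\Big)$$
samples suffice (Theorem 1). The algorithm solves a single strongly monotone problem.
- We show that the algorithm is stable on every dataset (Theorem 2). An observer who knows all $n$ samples and sees the output has average advantage $O(\epsilon)$ in guessing whether a sample was used. Hence every bounded statistic of the output generalizes in expectation at the same rate.

These results rule out $\sqrt{d/n}$ as the minimax rate. They do not determine that rate, and we do not claim that the exponents $2/3$ and $3/8$ are optimal. All proofs are in the appendices.

## 2 Related Work

Allen-Zhu (2018) and Foster et al. (2019) studied making the gradient small in smooth stochastic convex optimization. Their bounds are dimension-free but grow with the smoothness parameter. Foster et al. remove that dependence in dimension one. Davis and Drusvyatskiy (2018) treat non-smooth convex losses through the Moreau envelope, which gives a point *near* one with a small subgradient. Zhao et al. (2024) prove fast generalization rates for gap functions under strong monotonicity. None of these results bounds the residual of a general bounded monotone operator.

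For excess risk, uniform convergence requires order $d/\epsilon^2$ samples (Feldman, 2016), while every empirical risk minimizer succeeds with $\tilde O(d/\epsilon+1/\epsilon^2)$ samples (Carmon et al., 2024). Theorem 1 separates $d$ from $1/\epsilon^2$ in a similar way for the residual.

Random linear tilts originate in objective perturbation for private learning (Chaudhuri et al., 2011; Kifer et al., 2012). We use the change-of-variables formula for the output density from that work. Its privacy analyses need bounds on the individual Hessians, which are unavailable here. We also use the known route from total variation stability to generalization (Bassily et al., 2016), and we condition on a larger sample as in Steinke and Zakynthinou (2020).

**Closest work.** Our estimator is that of Areces et al. (2026b), with a Gaussian tilt in place of a Laplace tilt and with subsampling. The reduction to smooth operators in Appendix A follows theirs. The analysis of the smooth case is different. They expand the Jacobian determinant into squares of Pfaffians that have interaction order $O(d)$ in the samples, which leads to $\sqrt{d/n}$. We compare the output density with the density obtained after a sparse, mean-preserving change of the sample weights.

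## 3 Preliminaries

Vector norms are Euclidean, and $\phi$ is the standard Gaussian density on $\mathbb R^d$. For a closed convex set $\mathcal X$, we write $\Pi$ for the projection onto $\mathcal X$ and $N_{\mathcal X}(x)$ for the normal cone at $x$.

**Definition 1.** An operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in A(x)$ and $a'\in A(x')$. It is *maximal* if it has no proper monotone extension. It is *strongly monotone* if $A-\lambda I$ is monotone for some $\lambda>0$. It is *$L$-bounded* if every $A(x)$ is a nonempty subset of the ball of radius $L$ about the origin.

We call a square matrix $J$ *monotone* if $J+J^\top\succeq0$. A $C^1$ map is monotone exactly when its Jacobian is monotone everywhere.

**Definition 2 (Stochastic variational inequality).** Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex. For each sample $s$, let $A_s$ be an $L$-bounded maximal monotone operator. Let $A(x)=\mathbb E_{s\sim\mathcal D}A_s(x)$ be the set of expectations of measurable selections. Given i.i.d. samples $S=(s_1,\dots,s_n)$ from $\mathcal D$, the goal is to find $x\in\mathcal X$ with small *residual*
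$$\operatorname{res}(x)=\operatorname{dist}\big(0,\;A(x)+N_{\mathcal X}(x)\big).$$

We assume that some solution $x^*$ of $0\in A(x^*)+N_{\mathcal X}(x^*)$ lies within a known distance $D$ of a known point $x_0\in\mathcal X$. We also assume that $(x,s)\mapsto A_s(x)$ is measurable. Note that $\operatorname{res}(x)\le L$ on $\mathcal X$.

Our algorithm selects its samples using independent uniform bits $b_1,\dots,b_n\in\{0,1\}$. Put $\xi_i=2b_i-1$.

**Definition 3 (Membership advantage).** For a fixed dataset $S$ and a randomized output $\hat x$, let
$$\Gamma(S)=\frac1n\sum_{i=1}^n\mathbb E\big|\mathbb E[\xi_i\mid\hat x]\big|=\sup_{f_1,\dots,f_n:\mathbb R^d\to[-1,1]}\ \frac1n\sum_{i=1}^n\mathbb E[\xi_if_i(\hat x)].$$

The $i$-th term is the total variation distance between the laws of $\hat x$ given $b_i=1$ and given $b_i=0$.

Suppose that $V:\mathbb R^d\to\mathbb R^d$ is $C^1$ with $\nabla V+\nabla V^\top\succ0$ everywhere. Then $V$ is injective and $\det\nabla V>0$. By a change of variables,
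$$p_V(x):=\phi(V(x))\det\nabla V(x)\qquad\text{satisfies}\qquad\int p_V\le1.\tag{1}$$
If $V$ is strongly monotone, it is a bijection, and $p_V$ is the density of $V^{-1}(g)$ for $g\sim\mathcal N(0,I_d)$.

We need one result from optimal transport. Existence is due to Brenier (1991) and McCann (1995). Regularity is due to Caffarelli (1992), in the form for unbounded domains given by Cordero-Erausquin and Figalli (2019).

**Lemma 1 (Brenier map).** *Let $\pi$ be a positive $C^\infty$ probability density on $\mathbb R^d$. There is a convex function whose gradient $U$ is a $C^1$ diffeomorphism of $\mathbb R^d$, with $U(x)\sim\mathcal N(0,I_d)$ when $x\sim\pi$. In particular, $H=\nabla U$ is symmetric positive definite and $\pi=p_U$.*

## 4 Faster Rates for the Population Residual

### 4.1 Upper Bound on the Residual

> **Algorithm 1: Subsampled Tilting**
>
> **Input:** samples $s_1,\dots,s_n$, a point $x_0$, bounds $L$ and $D$, and an integer $k\ge1$.
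>
> 1. Set $\gamma=2^{-k}$, $\sigma=L\gamma/\sqrt d$ and $\lambda=L\gamma/D$.
> 2. Draw independent uniform bits $b_1,\dots,b_n$ and an independent $g\sim\mathcal N(0,I_d)$.
> 3. Return the unique $\hat x\in\mathcal X$ with
> $$\sigma g\in\frac2n\sum_{i=1}^nb_iA_{s_i}(\hat x)+\lambda(\hat x-x_0)+N_{\mathcal X}(\hat x).$$

**Theorem 1.** *In the setting of Definition 2, suppose that*
$$n\ge\max\Big\{\frac{16\,d\sqrt k}{\gamma^{3/2}},\ \frac{2\,d^{3/4}}{\gamma^2}\Big\},\qquad\gamma=2^{-k}.\tag{2}$$
*Then Algorithm 1 satisfies $\mathbb E\operatorname{res}(\hat x)\le77L\gamma$. If $k$ is the largest positive integer satisfying (2), or $k=1$ when there is none, then*
$$\mathbb E\operatorname{res}(\hat x)=O\Big(L\Big(\frac dn\Big)^{2/3}\log^{1/3}\Big(2+\frac nd\Big)+\frac{L\,d^{3/8}}{\sqrt n}\Big).$$

**Remark 1.** The ratio of this bound to $L\sqrt{d/n}$ is $\tilde O((d/n)^{1/6})+O(d^{-1/8})$. The improvement is therefore polynomial whenever $1\ll d\ll n$.

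**Remark 2.** Theorem 1 covers subdifferentials of Lipschitz convex losses. It also covers Lipschitz convex-concave payoffs $\ell_s(u,v)$, because $\partial_u\ell_s\times\partial_v(-\ell_s)$ is bounded and maximal monotone (Rockafellar, 1970). In that case, $\hat x$ is an exact saddle point of the population game after a linear perturbation of norm $\operatorname{res}(\hat x)$.

### 4.2 Stability of the Tilted Solution

The empirical residual of $\hat x$ is small by construction, up to the regularizer. Theorem 1 therefore rests on generalization, which we obtain from the next two statements.

**Theorem 2.** *Under (2), Algorithm 1 satisfies $\Gamma(S)\le25\gamma$ for every dataset $S$.*

**Lemma 2.** *Suppose that $\hat x$ is computed from $b$, the samples with $b_i=1$, and independent randomness. Suppose also that $\Gamma(S)\le\Gamma_0$ for every $S$. Then every measurable $q(x,s)\in[-1,1]$ satisfies*
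$$\Big|\mathbb E\Big[\frac2n\sum_{i=1}^nb_i\,q(\hat x,s_i)-\mathbb E_{s\sim\mathcal D}\,q(\hat x,s)\Big]\Big|\le3\Gamma_0.$$

**Remark 3.** Theorem 2 is an average over the samples and is not a differential privacy guarantee. The output may sit at a discontinuity of one sample operator and identify that sample exactly.

We first prove Theorem 2 for smooth operators, with a bound that does not involve their derivatives.

**Proposition 1.** *Let $A_1,\dots,A_n:\mathbb R^d\to\mathbb R^d$ be $C^\infty$, monotone and $1$-bounded. Let $R$ be $C^\infty$ and strongly monotone. Assume (2) and put $\sigma=\gamma/\sqrt d$. Then the solution $x$ of*
$$R(x)+\frac2n\sum_{i=1}^nb_iA_i(x)=\sigma g\tag{3}$$
*has membership advantage $\Gamma\le25\gamma$.*

The idea is as follows. Given $x$, call an index *suspected* if $x$ makes $b_i=1$ more likely than not. Among the suspected samples in use, delete about a $\gamma$ fraction and give weight $1/\gamma$ to a $\gamma^2$ fraction. Every weight keeps its mean, but the new weights carry less information about $x$, by about $n\gamma\Gamma/2$ nats. If the output density at $x$ drops by little under this change, then $\Gamma$ must be small.

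The Gaussian factor of the density is easy to control, because the change has mean zero. The determinant is harder. Increasing the weight of a monotone Jacobian can push it almost to zero, since skew-symmetric parts may cancel. We prevent this by adding a small multiple of the Brenier map of the output law. The next two lemmas bound the resulting loss.

**Lemma 3.** *If $M-I$ and $J$ are monotone matrices, then $\det(I+J)\ge1$ and*
$$\frac{\det(M+J)^2}{\det M\,\det(M+2J)}\le\det(I+J)^2.$$

**Lemma 4.** *Let $\pi,U,H$ be as in Lemma 1, and let $x\sim\pi$. For every monotone $C^1$ map $B$ with $\mathbb E\|B(x)\|^2<\infty$ and every $t>0$,*
$$0\le\mathbb E\log\det\big(I+tH^{-1}\nabla B\big)\le t\,\mathbb E\langle U,B\rangle+\frac{t^2}2\,\mathbb E\|B\|^2,$$
*where all functions are evaluated at $x$. The log-determinant is nonnegative pointwise.*

Lemma 4 uses the Jacobian computation familiar from transport proofs of Gaussian inequalities (Talagrand, 1996; Cordero-Erausquin, 2002). Here it provides one positive definite matrix field $H$ against which all the sample Jacobians are controlled, including their skew-symmetric parts.

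## 5 Conclusion

We showed that the residual of any bounded stochastic monotone variational inequality can be reduced to $\epsilon$ with $\tilde O(d/\epsilon^{3/2})+O(d^{3/4}/\epsilon^2)$ samples. The rate $\sqrt{d/n}$ is therefore not optimal.

Two questions remain. 1) What is the minimax rate? Our exponents come from balancing the cost of adding the Brenier map against the protection it gives the determinant, and we have no matching lower bound. 2) Does a similar improvement hold when the operators have only bounded moments?

## Appendix A. Extension to Non-smooth Operators

We deduce Theorems 1 and 2 from Proposition 1 and Lemma 2. By scaling, assume $L=1$.

Let $a_s(x)$ be the element of least norm in $A_s(x)$. Let $u$ have a $C^\infty$ density supported in the unit ball. For $\tau\in\{1,\frac12,\frac13,\dots\}$, define
$$A_s^\tau(x)=\mathbb E_u\,a_s(x+\tau u),\qquad R^\tau(x)=\lambda(x-x_0)+\tau^{-1/2}\,\mathbb E_u(I-\Pi)(x+\tau u).$$
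The map $I-\Pi$ is monotone and $1$-Lipschitz, so these maps satisfy the hypotheses of Proposition 1. Let $x^\tau$ solve (3) for them, with the same $b$ and $g$ as in Algorithm 1. Put $A^\tau=\mathbb E_sA_s^\tau$.

**Lemma 5.** *For every $S,b,g$, we have $x^\tau\to\hat x$ as $\tau\to0$, and*
$$\operatorname{dist}\big(0,\,A(\hat x)+N_{\mathcal X}(\hat x)+\lambda(\hat x-x_0)\big)\le\liminf_{\tau\to0}\|A^\tau(x^\tau)+R^\tau(x^\tau)\|.$$

**Proof.** We first show that, for every $s$,
$$x_\tau\to x\quad\Longrightarrow\quad\operatorname{dist}\big(A_s^\tau(x_\tau),A_s(x)\big)\to0.\tag{4}$$
For $c\in A_s(y)$, monotonicity gives $\langle a_s(x_\tau+\tau u)-c,\,x_\tau-y\rangle\ge-2\tau$. Average over $u$. Every cluster point $z$ of the bounded sequence $A_s^\tau(x_\tau)$ then satisfies $\langle z-c,x-y\rangle\ge0$ for all such $y$ and $c$. Maximality gives $z\in A_s(x)$, which proves (4).

Put $v^\tau=\tau^{-1/2}(x^\tau-\Pi x^\tau)\in N_{\mathcal X}(\Pi x^\tau)$. Since $I-\Pi$ is $1$-Lipschitz,
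$$\|R^\tau(x^\tau)-\lambda(x^\tau-x_0)-v^\tau\|\le\sqrt\tau.\tag{5}$$
Equation (3) therefore gives $\|\lambda(x^\tau-x_0)+v^\tau\|\le\sigma\|g\|+3$. Also $\langle v^\tau,x^\tau-x_0\rangle\ge0$, because $x_0\in\mathcal X$. Thus both $x^\tau$ and $v^\tau$ are bounded, and $x^\tau-\Pi x^\tau\to0$.

Every cluster point $(x,v)$ of $(x^\tau,v^\tau)$ consequently has $x\in\mathcal X$ and $v\in N_{\mathcal X}(x)$. By (3), (4) and (5), $x$ solves the inclusion in Algorithm 1. That solution is unique by strong monotonicity, so $x^\tau\to\hat x$.

Finally, project $A_s^\tau(x^\tau)$ onto the closed convex set $A_s(\hat x)$ and integrate over $s$. By (4) and dominated convergence, $\operatorname{dist}(A^\tau(x^\tau),A(\hat x))\to0$. Take a subsequence that attains the lower limit and along which $v^\tau$ converges. The claim now follows from (5). ∎

**Proof of Theorem 2.** For continuous $f_i:\mathbb R^d\to[-1,1]$, Proposition 1 gives $\frac1n\sum_i\mathbb E[\xi_if_i(x^\tau)]\le25\gamma$. By Lemma 5 and dominated convergence, the same holds for $\hat x$. Every measurable $[-1,1]$-valued function is a limit of continuous ones in $L^1$ of the law of $\hat x$. Hence $\Gamma(S)\le25\gamma$. ∎

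**Proof of Theorem 1.** Fix $\tau$. Let $r=A^\tau+R^\tau$ and $e(x)=r(x)/\|r(x)\|$, with $e(x)=0$ when $r(x)=0$. The function $e$ does not depend on the data. By (3),
$$\|r(x^\tau)\|=\langle e(x^\tau),\sigma g\rangle+\Big\langle e(x^\tau),\,A^\tau(x^\tau)-\frac2n\sum_ib_iA_{s_i}^\tau(x^\tau)\Big\rangle.$$
Apply Proposition 1 and Lemma 2 with $q(x,s)=\langle e(x),A_s^\tau(x)\rangle$. This gives
$$\mathbb E\|r(x^\tau)\|\le\sigma\sqrt d+75\gamma=76\gamma.$$

For any $z\in A(\hat x)+N_{\mathcal X}(\hat x)$, monotonicity gives $\langle z,\hat x-x^*\rangle\ge0$. Therefore
$$\|z\|\le\|z+\lambda(\hat x-x^*)\|\le\|z+\lambda(\hat x-x_0)\|+\lambda D.$$
Lemma 5 and Fatou's lemma now yield $\mathbb E\operatorname{res}(\hat x)\le76\gamma+\lambda D=77\gamma$.

For the second statement, let $k$ be the largest positive integer satisfying (2). Then $k\le\log_2(n/d)$. Since $k+1$ violates (2),
$$\frac\gamma2<\max\Big\{\Big(\frac{16d\sqrt{k+1}}n\Big)^{2/3},\ \Big(\frac{2d^{3/4}}n\Big)^{1/2}\Big\},$$
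which gives the stated rate. If no $k$ satisfies (2), then $n<46d$, and the rate follows from $\operatorname{res}\le1$. ∎

## Appendix B. Omitted Proofs

**Proof of Lemma 2.** Write $q_i=q(\hat x,s_i)$ and $\bar q=\mathbb E_sq(\hat x,s)$. Given $b_i=0$, the sample $s_i$ is independent of $\hat x$. Hence $\mathbb E[(1-b_i)(q_i-\bar q)]=0$, and
$$\mathbb E[2b_iq_i-\bar q]=\mathbb E\big[2b_iq_i-\bar q-2(1-b_i)(q_i-\bar q)\big]=\mathbb E\big[\xi_i(2q_i-\bar q)\big].$$
Given $S$, the quantity $2q_i-\bar q$ is a function of $\hat x$ bounded by $3$. Average over $i$ and apply Definition 3. ∎

**Proof of Lemma 3.** The eigenvalues of a monotone matrix have nonnegative real part, and the non-real ones come in conjugate pairs. Thus all determinants in the statement are at least $1$.

Since $M-I$ and $M+2J-I$ are monotone, $M^{-1}$ and $(M+2J)^{-1}$ have operator norm at most $1$. Put $P=M^{-1}J$ and $Q=(M+2J)^{-1}J$, so that $P^\top P\preceq J^\top J$ and $Q^\top Q\preceq J^\top J$. Writing $M+J=(M+2J)-J$ gives
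$$(M+J)(M+2J)^{-1}(M+J)=M+J(M+2J)^{-1}J.$$
The ratio in the lemma therefore equals $\det(I+PQ)$. Apply the Cauchy–Binet formula and the Cauchy–Schwarz inequality to $I+PQ=\begin{pmatrix}I&P\end{pmatrix}\begin{pmatrix}I\\Q\end{pmatrix}$. This gives
$$\det(I+PQ)\le\det(I+PP^\top)^{1/2}\det(I+Q^\top Q)^{1/2}\le\det(I+J^\top J),$$
where we used $\det(I+PP^\top)=\det(I+P^\top P)$. Finally, $I+J^\top J\preceq(I+J)^\top(I+J)$, because $J$ is monotone. ∎

**Proof of Lemma 4.** The matrix $H^{-1}\nabla B$ is similar to the monotone matrix $H^{-1/2}(\nabla B)H^{-1/2}$. Lemma 3 gives the pointwise lower bound. The map $U+tB$ satisfies the hypothesis of (1), and
$$\frac{p_{U+tB}}{\pi}=\exp\Big(-t\langle U,B\rangle-\frac{t^2}2\|B\|^2\Big)\det\big(I+tH^{-1}\nabla B\big).$$
By (1), this ratio has expectation at most $1$ under $\pi$. The upper bound follows from $\log y\le y-1$. ∎

**Proof of Proposition 1.** Set
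$$\alpha=\frac2{n\sigma},\qquad\theta=\min\Big\{\gamma,\frac1{8k\sqrt d}\Big\},\qquad\kappa=\frac\alpha\theta=\max\Big\{\frac{2\sqrt d}{n\gamma^2},\frac{16kd}{n\gamma}\Big\}.$$
Condition (2) implies
$$\kappa\le\max\{d^{-1/4},\sqrt{k\gamma}\}\le1,\qquad\frac{\kappa d}{\gamma n}=\max\Big\{\frac{2d^{3/2}}{n^2\gamma^3},\frac{16kd^2}{n^2\gamma^2}\Big\}\le\frac\gamma2.\tag{6}$$

For $w\in[0,\infty)^n$, define $T_w=R/\sigma+\alpha\sum_iw_iA_i$. Equation (3) reads $T_b(x)=g$. Given $b$, the density of $x$ is thus $p_{T_b}$. The marginal density $\pi=2^{-n}\sum_bp_{T_b}$ is positive and $C^\infty$. Let $U$ and $H$ be given by Lemma 1 for $\pi$, and note that these maps do not depend on $b$.

Write $J_i=\nabla A_i(x)$ and
$$m_i(x)=\mathbb E[\xi_i\mid x],\qquad h_i(x)=\mathbf 1\{m_i(x)>0\},\qquad a=\frac1n\sum_i\mathbb E\langle U(x),A_i(x)\rangle.$$
Since $\mathbb Em_i=0$, we have
$$\frac1n\sum_i\mathbb E[\xi_ih_i]=\frac\Gamma2.\tag{7}$$

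*Step 1: changing the weights.* Given $(b,x)$, draw $w_1,\dots,w_n$ independently as follows. If $b_ih_i(x)=0$, put $w_i=b_i$. Otherwise, let
$$w_i=\begin{cases}0&\text{with probability }\gamma-\gamma^2,\\1&\text{with probability }1-\gamma,\\1/\gamma&\text{with probability }\gamma^2.\end{cases}$$
Denote this conditional law by $K_x(w\mid b)$ and its expectation by $\mathbb E'$. In both cases, $\mathbb E'w_i=b_i$ and $\mathbb E'(w_i-b_i)^2\le1$.

For fixed $x$, let $Q_x(w)=2^{-n}\sum_bK_x(w\mid b)$. Then $Q_x(w)=\prod_iQ^{h_i(x)}(w_i)$, with $Q^0$ and $Q^1$ as in the table below. The table also defines a reference law $\mu$.

| | $0$ | $1$ | $1/\gamma$ |
|---|---|---|---|
| $Q^0$ | $1/2$ | $1/2$ | $0$ |
| $Q^1$ | $(1+\gamma-\gamma^2)/2$ | $(1-\gamma)/2$ | $\gamma^2/2$ |
| $\mu$ | $(1-\gamma^2)/2$ | $1/2$ | $\gamma^2/2$ |

Consider
$$Z=\frac{\mu^{\otimes n}(w)}{Q_x(w)}\cdot\frac{p_{T_w+\kappa U}(x)}{p_{T_b}(x)}.$$
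The joint density of $(b,x,w)$ is $2^{-n}p_{T_b}(x)K_x(w\mid b)$. Summing over $b$ and using (1) gives
$$\mathbb EZ\le\sum_w\mu^{\otimes n}(w)\int p_{T_w+\kappa U}\le1,\qquad\text{and hence}\qquad\mathbb E\log Z\le0.\tag{8}$$
The variable $Z$ is the product of a weight factor, a Gaussian factor and a determinant factor. In Steps 2–4, we bound the conditional mean of the logarithm of each factor from below by an integrable function of $(b,x)$.

*Step 2: the weight factor.* Since $\gamma\le1/2$, the table gives
$$\log\frac{Q^0(0)}{\mu(0)}\le2\gamma^2,\qquad\log\frac{Q^1(0)}{\mu(0)}\le\frac\gamma{1-\gamma^2}\le\gamma+\gamma^2,\qquad\log\frac{Q^1(1)}{\mu(1)}\le-\gamma.$$
The other log-ratios that can occur are zero. Let $\ell_i=\mathbb E'\log\big(Q^{h_i}(w_i)/\mu(w_i)\big)$. There are three cases.

- If $h_i=0$, then $\ell_i\le2\gamma^2$.
- If $h_i=1$ and $b_i=0$, then $\ell_i\le\gamma+\gamma^2$.
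- If $h_i=b_i=1$, then $\ell_i\le-\gamma(1-\gamma)+(\gamma-\gamma^2)(\gamma+\gamma^2)\le-\gamma+2\gamma^2$.

In every case, $\ell_i\le-\gamma\xi_ih_i+2\gamma^2$. By (7),
$$\mathbb E\log\frac{\mu^{\otimes n}(w)}{Q_x(w)}\ge\frac{\gamma n\Gamma}2-2\gamma^2n.\tag{9}$$

*Step 3: the Gaussian factor.* At the point $x$,
$$T_w+\kappa U=g+\kappa U+\alpha\sum_i(w_i-b_i)A_i.$$
The terms of the last sum are conditionally independent and centered. Both $g$ and $U(x)$ are standard Gaussian, so $\mathbb E\langle g,U\rangle\le d$. Using $\kappa\le1$ and $\alpha\le\theta$, we get
$$\mathbb E\log\frac{\phi(T_w+\kappa U)}{\phi(T_b)}\ge-\kappa d-\frac{\kappa^2d}2-\frac{n\alpha^2}2\ge-\frac{3\kappa d}2-\frac{n\theta^2}2.\tag{10}$$

*Step 4: the determinant factor.* The eigenvalues of $H^{-1/2}(\nabla T_b)H^{-1/2}$ have positive real part, so adding $\kappa$ increases their moduli. Hence
$$\det\nabla T_b\le\det(\nabla T_b+\kappa H).$$
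Now replace $b_i$ by $w_i$, one index at a time. Define
$$M_i=\frac{\nabla R}\sigma+\kappa H+\alpha\sum_{j<i}w_jJ_j+\alpha\sum_{j>i}b_jJ_j,\qquad\psi_i(t)=\log\frac{\det(M_i+t\alpha J_i)}{\det M_i}.$$
Telescoping gives
$$\log\frac{\det\nabla T_b}{\det(\nabla T_w+\kappa H)}\le\sum_i\big(\psi_i(b_i)-\psi_i(w_i)\big).$$

Given $(b,x)$, the weight $w_i$ is independent of $M_i$. Recall that $\psi_i(0)=0$ and $1/\gamma=2^k$. Averaging the $i$-th term over $w_i$ therefore gives
$$b_ih_i\,\gamma\big(\psi_i(1)-2^{-k}\psi_i(2^k)\big)=b_ih_i\,\gamma\sum_{j=0}^{k-1}2^{-j-1}\big(2\psi_i(2^j)-\psi_i(2^{j+1})\big).$$

The matrix $M_i-\kappa H$ is monotone. Multiply $M_i$ and $t\alpha J_i$ on both sides by $(\kappa H)^{-1/2}$ and apply Lemma 3. Since $\alpha/\kappa=\theta$, this gives
$$2\psi_i(t)-\psi_i(2t)\le2\log\det(I+t\theta H^{-1}J_i).$$
The right side is nonnegative and depends only on $x$. We may therefore drop the factor $b_ih_i$ and apply Lemma 4 with $B=A_i$:
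$$\begin{aligned}\mathbb E\log\frac{\det(\nabla T_w+\kappa H)}{\det\nabla T_b}&\ge-\gamma\sum_i\sum_{j=0}^{k-1}2^{-j}\Big(2^j\theta\,\mathbb E\langle U,A_i\rangle+\frac{4^j\theta^2}2\Big)\\&\ge-\gamma nk\theta a-\frac{n\theta^2}2.\end{aligned}\tag{11}$$

Combine (8)–(11) and divide by $\gamma n/2$. With (6) and $\theta\le\gamma$, we obtain
$$\Gamma\le4\gamma+\frac{3\kappa d}{\gamma n}+\frac{2\theta^2}\gamma+2k\theta a\le\frac{15}2\gamma+2k\theta a.\tag{12}$$

*Step 5: bounding $a$ in terms of $\Gamma$.* By (3), $\|R(x)\|\le\sigma\|g\|+2$. So Lemma 4 applies with $B=R$, and letting $t\to0$ shows that $\mathbb E\langle U,R\rangle\ge0$. Equation (3) also gives, at the point $x$,
$$R+\frac1n\sum_iA_i=\sigma g-\frac1n\sum_i\xi_iA_i.$$
Let $\bar m=\frac1n\sum_i|m_i|$. This lies in $[0,1]$ and has mean $\Gamma$. Take the inner product of the last display with $U$, and condition on $x$ in the final sum. We get
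$$a\le\sigma d+\mathbb E\big[\bar m\,\|U\|\big]\le\gamma\sqrt d+\Gamma\sqrt d+\mathbb E\big[\bar m\,(\|U\|-\sqrt d)_+\big].$$
We have $\mathbb E\|U\|\le\sqrt d$, and $\operatorname{Var}\|U\|\le1$ by the Gaussian Poincaré inequality. By Cauchy–Schwarz, the last expectation is at most $(\mathbb E\bar m^2)^{1/2}\le\sqrt\Gamma$.

Now use $2k\theta\sqrt d\le1/4$, $\theta\le\gamma$ and $k^2\gamma=k^22^{-k}\le9/8$:
$$2k\theta a\le\frac\gamma4+\frac\Gamma4+2k\gamma\sqrt\Gamma\le\frac\gamma4+\frac\Gamma2+4k^2\gamma^2\le\frac\Gamma2+\frac{19}4\gamma.$$
Substituting this into (12) gives $\Gamma/2\le49\gamma/4$. Hence $\Gamma\le25\gamma$. ∎
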